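# How Many Response Types Can a Learner Exploit? A Two-Thirds Law for Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free methods for performative prediction average the losses observed after each deployment. They treat differences between people as noise, and they need order $\epsilon^{-6}$ samples to reach an $\epsilon$-stationary point. But a population is made of individuals, and some of them are sampled more than once.

We determine how much this is worth. The population has $K$ equally likely, recognizable types, each with an arbitrary deterministic response that induces a smooth loss. The learner cannot choose whom it samples and sees each sample under one decision only. We give an algorithm that uses $O(d^{4/3}K^{2/3}\epsilon^{-2})$ samples in dimension $d$. It keeps only the types that happen to appear under three collinear deployments.

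We also prove that every algorithm needs $\widetilde\Omega(\min\{K^{2/3}\epsilon^{-2},\epsilon^{-6}\})$ samples, already in dimension $O(\log^2(1/\epsilon))$. The exponent $2/3$ is therefore optimal. The number of types matters until $K\approx\epsilon^{-6}$, far beyond the size $\epsilon^{-4}$ of a standard minibatch.

## 1 Introduction

A lender that changes its scoring rule changes the behavior of its customers. Performative prediction [14] describes this feedback by a distribution $D(x)$ that depends on the deployed decision $x$. The goal is to make
$$PR(x)=\mathbb E_{z\sim D(x)}[\ell(z;x)]$$
small. Du, Xie and Dong [4] find an $\epsilon$-stationary point of $PR$ without a model of $D(\cdot)$. Their method, PTRO, takes $O(\epsilon^{-2})$ iterations of $O(d^3\epsilon^{-4})$ samples each.

Their motivating case is a mixture of heterogeneous response types. One of their experiments varies both the magnitude of the heterogeneity and the number $K$ of types, up to one type per individual. PTRO turns out to be much more sensitive to the magnitude. Its guarantee does not involve $K$ at all. This suggests a question about the problem itself:

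*How does the cost of model-free performative optimization depend on the number of response types?*

Two strategies are immediate when types can be recognized. Averaging costs about $\epsilon^{-4}$ samples per iteration. Waiting to see every type under every deployment costs about $K$. We show that both are suboptimal throughout the range $1\ll K\ll\epsilon^{-6}$.

The reason is the birthday problem for triples. Three batches of about $K^{2/3}$ samples already have a type in common. If the three deployments are collinear, that type supplies a second difference of its own loss, in which its level and slope cancel. We maintain the gradient of $PR$ almost entirely from such second differences.

Our contributions are as follows.

- We give an algorithm whose amortized cost per iteration is $O(d^{4/3}K^{2/3})$. This cost depends on neither the accuracy nor the magnitude of the heterogeneity (Theorem 1).
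- We prove a lower bound for all adaptive randomized algorithms. Up to logarithms and powers of $d$, it determines the minimax dependence on $K$, the magnitude, the smoothness, the initial gap and $\epsilon$ (Theorem 2).
- We extend the upper bound to random responses. Only the variance within a type then multiplies $\epsilon^{-6}$ (Proposition 1).

## 2 Related work

**Performative optimization.** For smooth risks, the best model-free bound we know of is $O(d^2\epsilon^{-6})$, due to Hikima and Takeda [8]. Liu et al. [11] attain it with one sample per iteration. These methods do not use type labels, and they need no smoothness of individual responses. Table 1 compares the rates.

**Finite sums.** Our objective is a finite sum with a weak oracle. Zeroth-order variance reduction [5, 9] evaluates the same component at several points of its choice, which a learner facing random arrivals cannot do. Nonconvex SAGA [15] also has a factor $K^{2/3}$, but it observes component gradients. Those are unavailable when responses are unknown.

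**Ideas we borrow.** Matching respondents across survey waves [13] and multiple birthday coincidences [3] are classical. Our telescoping over scales follows multilevel Monte Carlo [7], and our refresh schedule resembles nested variance reduction [16]. The lower bound hides a chain of random directions, as in Carmon et al. [2] and Arjevani et al. [1].

For exact queries, the exponent in $\epsilon^{-2}$ is now known to be optimal in fixed dimension [12, 17]. We do not improve those results. We need each link of the chain to be statistically expensive as well, so we build a chain suited to that purpose. Its analysis uses the chain rule for relative entropy, as in bandit lower bounds [10].

| Method | Access to types | Total samples |
|---|---|---|
| PTRO [4] | none | $O(d^3\epsilon^{-6})$ |
| Sphere smoothing [8, 11] | none | $O(d^2\epsilon^{-6})$ |
| Wait for every type | observed | $\widetilde O(dK\epsilon^{-2})$ |
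| **Theorem 1** | observed | $O(d^{4/3}K^{2/3}\epsilon^{-2})$ |
| **Theorem 2** | observed | $\widetilde\Omega(\min\{K^{2/3}\epsilon^{-2},\epsilon^{-6}\})$ |
| Zeroth-order SPIDER [5, 9] | chosen by the learner | $O(dK+d\sqrt K\epsilon^{-2})$ |

*Table 1: Samples needed to find an $\epsilon$-stationary point.*

## 3 Problem Setup

**Objective.** There are $K$ types $\omega\in[K]$, and decisions lie in $\mathbb R^d$. Under decision $x$, type $\omega$ presents the data point $z_\omega(x)$. The distribution $D(x)$ is uniform over the types, so
$$PR(x)=\frac1K\sum_{\omega=1}^K f_\omega(x),\qquad f_\omega(x):=\ell(z_\omega(x);x).$$
We seek $x$ with $\|\nabla PR(x)\|\le\epsilon$.

**Assumption 1.** Each $f_\omega$ has an $L$-Lipschitz gradient. Moreover, $PR(0)-\inf PR\le\Delta$, and $\operatorname{Var}_\omega f_\omega(x)\le\sigma^2$ for every $x$.

Thus $\sigma$ is the magnitude of the heterogeneity. The moment bound of [4] implies the last two conditions, with $\sigma=L_q^{1/q}$ and $\Delta=2L_q^{1/q}$.

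**Deployment and sampling.** To obtain a sample, the learner deploys a decision $x$, which may depend on all earlier observations. A type $\omega$ is then drawn uniformly and independently, and the learner sees $(\omega,z_\omega(x))$. It knows $\ell,K,L,\Delta,\sigma$, and nothing else about the responses.

**Problem scope.** The main example is strategic classification in a finite population. A type is an individual who best-responds, and the label is an account number or a vector of immutable features. Visible labels and smoothness of each $f_\omega$ are assumptions beyond those of [4]. No parametric form is assumed.

Write
$$T:=\frac{L\Delta}{\epsilon^2},\qquad M:=\frac{L\sigma}{\epsilon^2}.$$
We assume $1\le M\le T$, which can be arranged by enlarging $\sigma$ and $\Delta$. Let $N^*$ be the least sample budget with which some algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ on every such instance. The letters $c,C$ denote positive absolute constants that may change between occurrences.

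## 4 Matched-Triple Descent

### 4.1 Matching three deployments

Given points $y_1,y_2,y_3$ and coefficients $c_1,c_2,c_3$, let $q_\omega=\sum_jc_jf_\omega(y_j)$. The following routine estimates $\sum_jc_jPR(y_j)$.

**Match$(n)$.** At each $y_j$, collect an independent $\mathrm{Poisson}(n)$ number of samples. Let $A$ be the set of types present in all three batches. If $A$ is empty, start again. Otherwise return the mean of $q_\omega$ over $A$.

### 4.2 Local approximation

Define
$$[\nabla_hf(x)]_l=\frac{f(x+he_l)-f(x)}h,\qquad \delta^2f(a,b)=f(a)-2f\Big(\frac{a+b}2\Big)+f(b).$$
Finite differences at two different points and scales differ only by second differences. Indeed, with $p=2x-x'$,
$$[\nabla_hf(x)-\nabla_{2h}f(x')]_l=\frac{\delta^2f(p,x')-\delta^2f(p,x'+2he_l)}{2h}.\tag{1}$$

Set $\alpha=\epsilon/(20L)$ and $h_i=2^i\alpha$. We use the levels $i_0\le i\le J$, where $i_0=-\lceil\frac12\log_2d\rceil$ and $J$ is the least positive integer with $Lh_J^2\ge\sigma$.

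At iteration $k$, let $k_i=2^i\lfloor k/2^i\rfloor$ for $i\ge0$, and let $k_i=k$ for $i<0$. Define
$$U_J=\nabla_{h_J}PR(x_{k_J}),\qquad U_i=\nabla_{h_i}PR(x_{k_i})-\nabla_{h_{i+1}}PR(x_{k_{i+1}})\quad(i<J).$$
Then $\sum_iU_i=\nabla_{h_{i_0}}PR(x_k)$. The term $U_i$ changes only at iterations with $k_i=k$.

### 4.3 The algorithm

Each step minimizes a linear model over a trust region of fixed radius $\alpha$.

**Algorithm 1.** Set $x_0=0$, $I=\lceil400T\rceil$ and $n_i=64(dK^2)^{1/3}2^{2i/3+|i|/6}$. For $k=0,\dots,I-1$:

1. For each $i<J$ with $k_i=k$, compute a new estimate $\widehat U_i$ from (1), using two calls of Match$(n_i)$ per coordinate.
2. If $k_J=k$, compute a new estimate $\widehat U_J$ using one call of Match$(n_J)$ per coordinate, with third coefficient zero.
3. Keep the other estimates. Set $v_k=\sum_i\widehat U_i$ and $x_{k+1}=x_k-\alpha v_k/\|v_k\|$, with no move if $v_k=0$.

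Return a uniformly random one of $x_0,\dots,x_{I-1}$.

## 5 Convergence results

We first bound the estimation error and the sample complexity, and then state the lower bound. All proofs are in the appendices.

### 5.1 Estimator Accuracy

The variance of a matched mean decays with the cube of the batch size.

**Lemma 1.** If $n\ge5K^{2/3}$, then Match$(n)$ is unbiased, uses at most $4n$ samples in expectation, and has variance at most
$$100\,\frac{K^2}{n^3}\operatorname{Var}_\omega(q_\omega).$$

**Lemma 2.** In Algorithm 1, $\mathbb E\|v_k-\nabla PR(x_k)\|\le L\alpha$ for every $k$.

Ignoring $d$, level $i\ge0$ needs about $4^i$ matched types. These cost $K^{2/3}2^{2i/3}$ samples and serve for $2^i$ iterations. The amortized costs thus form a convergent geometric series.

### 5.2 Sample complexity

**Theorem 1.** Under Assumption 1, Algorithm 1, stopped at a budget of $Cd^{4/3}K^{2/3}T$ samples, returns an $\epsilon$-stationary point with probability at least $2/3$. Combined with sphere smoothing, this gives
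$$N^*\le C\,T\min\{d^{4/3}K^{2/3},\ d^2M^2\}.$$

The second term is the known rate [8, 11]. Among $\lceil\log(1/\delta)\rceil$ independent runs, some iterate is $\epsilon$-stationary with probability at least $1-\delta$. This is the form of guarantee used in [4].

The algorithm also tolerates random responses.

**Proposition 1.** Suppose type $\omega$ draws its data from a distribution $D_\omega(x)$, under which the loss has mean $f_\omega(x)$ and variance at most $\tau^2$. Let Assumption 1 hold, and put $M_\tau=L\tau/\epsilon^2$. Then the guarantee of Theorem 1 can be attained with
$$C\,T\big(d^{4/3}K^{2/3}+d^{5/3}K^{2/3}M_\tau^{2/3}+d^3M_\tau^2\big)$$
samples.

### 5.3 Optimality

**Theorem 2.** For every $K\ge1$, $T\ge C$, $1\le M\le T$ and $d\ge C\log^2T$,
$$N^*\ge\frac{c\,T\min\{K^{2/3},M^2\}}{\log^{14}T}.$$

**Corollary 1.** If $C\log^2T\le d\le\log^{O(1)}T$, then, up to powers of $\log T$,
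$$N^*=\widetilde\Theta\left(\frac{L\Delta}{\epsilon^2}\,\min\Big\{K^{2/3},\ \frac{L^2\sigma^2}{\epsilon^4}\Big\}\right).$$

So the two measures of heterogeneity govern separate regimes. Below $K=(L\sigma)^3/\epsilon^6$, only the number of types affects the minimax rate. Above it, only the magnitude does, and the labels no longer improve the rate.

The hard instance has $\widetilde\Omega(T)$ secret keys, each first revealed by a weak local signal. The types differ by smooth random functions that mask this signal. For a suitable scale $R$, a learner spending $B$ samples near a key gains information of about
$$\frac B{R^4}+\frac{B^2}{KR^2}+\frac{B^3}{K^2}.$$
The three terms come from types seen once, twice and three times. With $R=K^{1/6}$, all three stay small until $B\approx K^{2/3}$.

## 6 Conclusion

Chance re-encounters reduce the cost of model-free performative optimization to $K^{2/3}$ samples per iteration. When this is cheaper than averaging, no algorithm can improve on it, up to logarithms and powers of $d$. We have not determined the optimal power of $d$, and we do not claim that Proposition 1 is optimal. Hidden labels and unknown unequal proportions are not covered.

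## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
2. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
3. P. Diaconis, F. Mosteller. Methods for studying coincidences. *JASA*, 1989.
4. S. Du, M. Xie, R. Dong. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492.
5. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
6. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
7. M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
8. Y. Hikima, A. Takeda. Zeroth-order gradient estimators for stochastic problems with decision-dependent distributions. arXiv:2510.24929.
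9. K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. arXiv:1910.12166.
10. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
11. C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.
12. W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
13. H. D. Patterson. Sampling on successive occasions with partial replacement of units. *JRSS B*, 1950.
14. J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.
15. S. Reddi, S. Sra, B. Póczos, A. Smola. Fast incremental method for smooth nonconvex optimization. *CDC*, 2016.
16. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
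17. H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

# Appendix

## A Estimator Construction

### A.1 Proof of Lemma 1

Let $\lambda=n/K$. In one attempt, each type lies in $A$ independently with probability $\pi=(1-e^{-\lambda})^3$. The number $y=1/(e^\lambda-1)$ is at most $\min\{1/\lambda,2/\lambda^2,6/\lambda^3\}$, so
$$\frac{1-\pi}\pi=3y+3y^2+y^3\le\frac{25}{\lambda^3}.$$
Since $K\pi(1-\pi)^{K-1}\le1$, an attempt fails with probability
$$(1-\pi)^K\le\frac{1-\pi}{K\pi}\le\frac{25K^2}{n^3}\le\frac15.$$
By Wald's identity, the expected cost is at most $15n/4$.

Given $|A|=a\ge1$, the set $A$ is uniform among sets of size $a$. The mean over $A$ is therefore unbiased. Its variance is zero if $K=1$, and $\operatorname{Var}(q)\frac{K-a}{a(K-1)}$ otherwise. The binomial probabilities $P_a$ satisfy $P_a\frac{K-a}{a+1}=P_{a+1}\frac{1-\pi}\pi$. Using $1/a\le2/(a+1)$ gives
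$$\mathbb E\Big[\frac{K-|A|}{|A|}\,\Big|\,A\ne\emptyset\Big]\le2\,\frac{1-\pi}\pi\le\frac{50K^3}{n^3}.\tag{2}$$
Dividing by $K-1\ge K/2$ finishes the proof. ∎

### A.2 Proof of Lemma 2

Condition on the history at the last refresh of level $i$. This fixes the points that define $U_i$.

Suppose $i<J$. Steps have length at most $\alpha$, so $\|x_{k_i}-x_{k_{i+1}}\|\le h_i$. Smoothness gives $|\delta^2f_\omega(a,b)|\le L\|a-b\|^2/4$. The two second differences in (1) are thus bounded by $Lh_i^2$ and $4Lh_i^2$ for every type. By Lemma 1,
$$\mathbb E\|\widehat U_i-U_i\|^2\le\frac{425\,dK^2L^2h_i^2}{n_i^3}=\frac{425}{64^3}L^2\alpha^2\,2^{-|i|/2}.$$
The same bound holds for $i=J$, because each coordinate of $\nabla_{h_J}f_\omega$ has variance at most $4\sigma^2/h_J^2\le4L^2h_J^2$.

Since $\sum_{i\in\mathbb Z}2^{-|i|/4}<12$, the expected errors sum to at most $12\sqrt{425}\,L\alpha/512<L\alpha/2$. The finite-difference bias is at most $\sqrt d\,Lh_{i_0}/2\le L\alpha/2$. ∎

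## B Proofs for Convergence

### B.1 Proof of Theorem 1

**Descent.** Write $g_k=\nabla PR(x_k)$. We use only the following consequence of Lemma 2:
$$\mathbb E\|v_k-g_k\|\le1.1L\alpha+0.01\,\mathbb E\|g_k\|.\tag{3}$$
By smoothness,
$$PR(x_{k+1})\le PR(x_k)-\alpha\|g_k\|+2\alpha\|v_k-g_k\|+L\alpha^2/2.$$
Summing over $k$ yields
$$\frac{0.98}I\sum_{k<I}\mathbb E\|g_k\|\le\frac\Delta{\alpha I}+2.7L\alpha\le0.185\,\epsilon.$$
By Markov's inequality, the output fails with probability at most $0.19$.

**Cost.** Since $2^{i_0}\ge1/(2\sqrt d)$, every $n_i$ is at least $5K^{2/3}$, as Lemma 1 requires. A refresh of level $i$ costs at most $8dn_i$ samples in expectation. Also $2^J\le40\sqrt M\le I$, so level $i>0$ is refreshed at most $2I/2^i$ times. The expected total is at most
$$512\,d^{4/3}K^{2/3}I\Big(\sum_{i\le0}2^{i/2}+2\sum_{i>0}2^{-i/6}\Big)\le Cd^{4/3}K^{2/3}T.$$
Stopping at ten times this bound adds at most $0.1$ to the failure probability.

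**The second bound.** For completeness, let $u$ be uniform on the unit sphere, and let $\ell^\pm$ be losses observed at $x_k\pm\alpha u$. The mean of $\frac d{2\alpha}(\ell^+-\ell^-)u$ is the average of $\nabla PR$ over the ball of radius $\alpha$ around $x_k$ [6]. This is within $L\alpha$ of $g_k$. Since $L\alpha^2\le\sigma$, the second moment is at most $2d\|g_k\|^2+d^2\sigma^2/\alpha^2$. An average of $Cd^2M^2$ independent copies therefore satisfies (3). ∎

### B.2 Proof of Proposition 1

In Match, replace $f_\omega(y_j)$ by the mean loss of type $\omega$ in batch $j$. The estimate stays unbiased. Given $A$, the visit counts of its members are distributed as $X\sim\mathrm{Poisson}(n/K)$ conditioned on $X\ge1$.

We have $\mathbb E[1/X\mid X\ge1]\le\min\{1,2K/n\}$, and (2) gives $\mathbb E[1/|A|]\le1/K+50K^2/n^3$. So the variance increases by at most
$$\tau^2\Big(\sum_jc_j^2\Big)\Big(\frac2n+\frac{50K^2}{n^3}\Big).$$
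Put $Q=d^2M_\tau^2$. The additional mean squared error of $\widehat U_i$ is then at most
$$CL^2\alpha^2\,Q\,4^{-(i-i_0)}\Big(\frac1{n_i}+\frac{K^2}{n_i^3}\Big).$$
Increase $n_i$ by $C'2^{-(i-i_0)/3}\big(Q+(K^2Q)^{1/3}\big)$. For a large constant $C'$, the square roots of these errors sum to at most $L\alpha/10$. Hence (3) holds. The expected cost per iteration increases by $O\big(dQ+d(K^2Q)^{1/3}\big)$. ∎

## C Proof of Theorem 2

We construct a chain, then the types, and then bound the cost of each link. Set $m=\lceil1000\log T\rceil$. Let $H\ge1$ be an integer with $2^H\le T$, to be fixed in C.2. We may assume that the learner's budget satisfies $N\le T^3$, since otherwise there is nothing to prove.

### C.1 The chain

The function below decreases along a clock coordinate $s$ only when the other coordinates hold the right secret keys. As in a binary counter, accumulated progress is passed to keys of increasing size. This allows coordinates to be reused.

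**Heights and slots.** Define words by
$$\mathcal W_0=(0),\qquad \mathcal W_j=(j,\mathcal W_{j-1},j,\mathcal W_{j-1},j).$$
Write $\mathcal W_H=(\lambda_1,\dots,\lambda_n)$, and set $\lambda_0=\lambda_{n+1}=H+1$. Then $n<2^{H+2}$, and consecutive heights $\lambda_t$ differ by exactly one. The $2^H$ indices of height zero are called *leaves*.

Let $a_t=2^{\lambda_t/2}$. Define $s_0=0$ and $s_t-s_{t-1}=a_t$ for $0\le t\le n+1$. *Slot* $t$ is the interval $[s_{t-1},s_t]$. The slots of a copy of $\mathcal W_j$ have total length at most $2^j(1+3\sum_{i\ge1}2^{-i/2})\le9\cdot2^j$.

For $1\le t\le n$, let $p(t)$ be the last earlier index of greater height. The indices $p(t)+1,\dots,t$ lie in one copy of $\mathcal W_{\lambda_t}$, so
$$s_t-s_{p(t)}\le9a_t^2.\tag{4}$$
Define $q(t)$ as follows.

- If $\lambda_t<\lambda_{t-1}$, let $q(t)=t-1$. Here $p(t)=t-1$ as well.
- If $\lambda_t>\lambda_{t-1}$, let $q(t)=p(t-1)$. This is the last earlier index of height $\lambda_t$, and $p(q(t))=p(t)$.

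**Keys.** Write $x=(s,y)$, where $y$ has three blocks in $\mathbb R^m$ for each height $0,\dots,H$. The dimension is $1+3(H+1)m\le C\log^2T$. Any further coordinates are ignored. Assign the indices $1,\dots,n$ of each height cyclically to the three blocks of that height. Let $y^{(t)}$ be the block of $t$.

Fix a smooth, odd, nondecreasing $\kappa$ with $\kappa(v)=v$ on $[-\frac34,\frac34]$ and $\kappa=1$ on $[2,\infty)$. Draw independent uniform keys $u_1,\dots,u_n\in\{\pm1\}^m$. Their alignments with $x$ are
$$b_t(x)=\frac1m\sum_{i=1}^mu_{t,i}\,\kappa\big(y_i^{(t)}/a_t\big)\in[-1,1],\qquad b_0\equiv1.$$

Fix a smooth nondecreasing $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Put
$$\chi_t=\theta(8b_t-1),\qquad w_t=\theta(4b_t-1),\qquad\theta_t(s)=\theta\Big(\frac{s-s_{t-1}}{a_t}\Big).$$
Thus $\chi_t$ turns on over $b_t\in[\frac18,\frac14]$, and $w_t$ over $b_t\in[\frac14,\frac12]$.

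**The function.** Define $V_0(s)=2s$, $V_{n+1}=0$, and
$$V_t(s)=V_{p(t)}(s_{p(t)})+2(s-s_{p(t)})w_t\qquad(1\le t\le n),$$
where the dependence on $y$ is suppressed. On slot $t\in\{1,\dots,n+1\}$, let
$$V=(1-\theta_t)V_{t-1}+\theta_tV_t.$$
Let $V=2s$ for $s\le0$, and $V=0$ for $s\ge s_{n+1}$. Then $V$ is smooth and nondecreasing in each alignment. In both cases of the definition of $q=q(t)$, substitution gives
$$V_t-V_{t-1}=2(s-s_q)(w_t-w_{t-1})+2(s_q-s_{p(t)})(w_t-w_q)\qquad(1\le t\le n).\tag{5}$$

Let $\beta_t=\theta_{t-1}-\theta_{t+1}$. This equals one on slot $t$ and vanishes outside slots $t-1,t,t+1$. Define
$$G=\sum_{t=1}^na_t\beta_t(s)\big[\chi_{t-1}(1+b_t)+\chi_t(2+b_{t-1}+b_{q(t)})\big].$$
This function is nonnegative and nondecreasing in each alignment. At most three terms are active on any slot, so $|\partial_sG|\le C$. Fix an absolute constant $\eta\in(0,1]$ with $\eta|\partial_sG|\le\frac12$. Finally, set
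$$F=s-V-\eta G+\sum_i\big(|y_i|-a(i)/2\big)_+^2,$$
where $a(i)=2^{j/2}$ if coordinate $i$ belongs to a block of height $j$.

**Lemma 3.** For every choice of keys:

(a) $\nabla F$ is $C$-Lipschitz, and $F(0)-\inf F\le C2^H$.

(b) If $b_n(x)\le\frac14$, then $\|\nabla F(x)\|\ge\eta/(2m)$.

(c) Let $t$ be a leaf, and let $\mathcal U_t=\{x:b_e(x)\le\frac18\text{ for all }e\ge t\}$. On $\mathcal U_t$,
$$F=F^{<t}+\phi_t,\qquad\phi_t:=-\eta\beta_t\chi_{t-1}b_t,$$
where $F^{<t}$ is a function determined by $u_1,\dots,u_{t-1}$.

*Proof.* We first check that the keys occurring in $V$ or $G$ on slot $t$ use distinct blocks. They are among the following:

- the indices $t-2,\dots,t+1$;
- the iterated $p$-images of $t-1$ and $t$;
- the indices $q(t-1),q(t),q(t+1)$.

Any of these that is smaller than $t-2$ is the last index of its height before $t-2$. At most two of $t-2,\dots,t+1$ share a height. So the occurring keys of one height lie among three consecutive keys of that height, and their blocks are distinct.

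(a) We have $\|\nabla b_e\|\le C/a_e$ and $\|\nabla^2b_e\|\le C/a_e^2$. On slot $t\in\{1,\dots,n\}$, write $V=\sum_eD_e(s)w_e$. By (4), $0\le D_e\le Ca_e^2$. By (5), $D_e$ is constant unless $e\in\{t-1,t,q(t)\}$. For those indices, $a_e$ is within a factor $\sqrt2$ of $a_t$, so $|D_e'|\le Ca_e$ and $|D_e''|\le C$.

Each term therefore has Hessian norm at most $C$. The terms with constant coefficients act on distinct blocks, so $\|\nabla^2V\|\le C$. The same holds on slot $n+1$, where $V=2s(1-\theta_{n+1})w_n$. The at most three active terms of $G$ have bounded Hessians, and the final sum in $F$ has a $2$-Lipschitz gradient.

For the gap, note that $F(0)\le0$, that $V\le2s$ on $[0,s_{n+1}]$, and that $G\le Ca_0$. Hence $F\ge-s_{n+1}-Ca_0\ge-C2^H$.

(b) If $s\le0$, then $\partial_sF\le-\frac12$. If $s\ge s_n$, then $w_n=0$ gives $V=0$, so $\partial_sF\ge\frac12$. Now let $s$ lie in slot $t\in\{1,\dots,n\}$, where
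$$\partial_sV=2(1-\theta_t)w_{t-1}+2\theta_tw_t+\theta_t'(V_t-V_{t-1}).$$
If $w_{t-1}=w_t=0$, then (5) gives $\partial_sV\le0$, so $\partial_sF\ge\frac12$. If $b_{t-1},b_t,b_{q(t)}\ge\frac12$, then $\partial_sV=2$, so $\partial_sF\le-\frac12$.

In all remaining cases, there is $e\in\{t-1,t,q(t)\}$ with $b_e<\frac12$ and $\partial G/\partial b_e\ge a_t$:

- If $b_t\ge\frac12$, then $\chi_t=1$. Take whichever of $t-1,q(t)$ has alignment below $\frac12$.
- If $b_t<\frac12$ and $b_{t-1}\ge\frac14$, then $\chi_{t-1}=1$. Take $e=t$.
- If $b_{t-1}<\frac14$, then $w_t>0$, so $\chi_t=1$. Take $e=t-1$.

Since $b_e<\frac12$, we have $e\ge1$, and some coordinate satisfies $v:=u_{e,i}y_i^{(e)}/a_e<\frac12$. Differentiate along that coordinate in the direction $u_{e,i}$. No other occurring key uses this block, so $-V-\eta G$ contributes at most
$$-\frac{\eta a_t\kappa'(v)}{ma_e}\le-\frac{\eta\kappa'(v)}{2m}.$$
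The final sum in $F$ contributes at most $0$, and at most $-\frac12$ if $v<-\frac34$. Since $\kappa'=1$ on $[-\frac34,\frac12]$, the claim follows.

(c) Let $F^{<t}$ be $F$ with every $b_e$, $e\ge t$, replaced by zero. On $\mathcal U_t$ we have $\chi_e=w_e=0$ for all $e\ge t$. The only remaining occurrence of these alignments is the term $a_t\beta_t\chi_{t-1}b_t$ of $G$, and $a_t=1$. ∎

Let $\hat y$ denote $y$ clipped coordinatewise to $[-3,3]$. A leaf has $a_{t\pm1}=\sqrt2$. Hence $|\phi_t|\le1$, the function $\phi_t$ vanishes for $|s-s_t|>3$, and
$$|\phi_t(x)-\phi_t(x')|\le C\big(|s-s'|+\|\hat y-\hat y'\|_\infty\big).\tag{6}$$

### C.2 The types

Let $R\ge1$ be the largest power of two with $R^4\le\min\{K^{2/3},M^2\}$. Split the types into $R^6\le K$ classes of nearly equal size. Each class has probability at most $2R^{-6}$.

Fix a smooth $\psi$ that equals one on $[-4,4]$ and vanishes outside $(-5,5)$. For each scale $r\in\{1,2,4,\dots,R\}$ and each $\bar s\in r\mathbb Z\cap[0,s_n]$, define the *features*
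$$r^2\,\psi\Big(\frac{s-\bar s}r\Big)g(x),\qquad g\in\Big\{1,\ \frac{s-\bar s}r\Big\}\cup\Big\{\kappa\Big(\frac{y_i}{4r}\Big):\text{all }i\Big\}.\tag{7}$$
The value, gradient and Hessian of a feature are bounded by $Cr^2$, $Cr$ and $C$, respectively. There are at most $Cm^3T$ features, and each point lies in the supports of at most $Cm^3$ of them.

For class $k$, let
$$\xi_k=\gamma\sum_{\text{features }\varphi}Z_{k,\varphi}\,\varphi,\qquad\gamma=c_0m^{-6},$$
where the $Z_{k,\varphi}$ are independent standard Gaussians, independent of the keys. Let $\bar\xi$ be the population average of the $\xi_k$.

By a Gaussian union bound, the following holds with probability at least $0.99$: all $|Z_{k,\varphi}|$ are at most $C\sqrt m$, and all their population averages are at most $C\sqrt m\,R^{-3}$ in absolute value. On this event, for small $c_0$,
$$|\xi_k|\le Cc_0\frac{R^2}{m^2},\qquad\|\nabla^2\xi_k\|\le1,\qquad|\bar\xi|+\|\nabla\bar\xi\|\le\frac\eta{4m}.\tag{8}$$

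Let $L_0$ be an absolute constant such that each $F+\xi_k$ is $L_0$-smooth under (8). Writing $k(\omega)$ for the class of $\omega$, define
$$f_\omega(x)=\Gamma\,(F+\xi_{k(\omega)})(x/\rho),\qquad\rho=\frac{8mL_0\epsilon}{\eta L},\qquad\Gamma=\frac{8m\epsilon}\eta\,\rho.$$
This is a performative problem with response $z_\omega(x)=f_\omega(x)$ and known loss $\ell(z;x)=z$.

Under (8), Assumption 1 holds:

- Each $f_\omega$ is $L$-smooth, since $\Gamma L_0/\rho^2=L$.
- We have $|\Gamma\xi_k|\le R^2\epsilon^2/L\le\sigma$ for small $c_0$, since $\Gamma=Cm^2\epsilon^2/L$.
- The gap is at most $C\Gamma2^H$. Choose the largest $H$ for which this is at most $\Delta$. Then $2^H=\Theta(T/m^2)$.

By Lemma 3(b) and (8), $\|\nabla PR(\rho x)\|\ge2\epsilon$ whenever $b_n(x)\le\frac14$. From now on we work in unscaled units.

### C.3 The cost of one link

Fix a leaf $t$. Give a sample with clock coordinate $s$ the weight $(1+|s-s_t|)^{-2}$. Let $\Lambda_t$ be the total weight of the learner's samples.

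The next lemma shows that the noise of a class can imitate the signal $\phi_t$, unless that class is seen three times near $s_t$.

**Lemma 4.** Let $x^1,x^2,\dots$ be a finite list of points, ordered by increasing $d_j=|s^j-s_t|$. Let $W_j=(1+d_j)^{-2}$, with $d_j=\infty$ and $W_j=0$ for absent points. If $d_3\ge6$, then some linear combination of features agrees with $\phi_t$ on the list, and its coefficient vector has squared norm at most
$$C\,W_1(R^{-2}+W_2)(R^{-2}+W_3).$$

*Proof.* If $d_1>3$, use the zero combination. Otherwise $W_1\ge\frac1{16}$. Let $r$ be the largest scale with $6r\le d_3$, so that $r^{-2}\le C(R^{-2}+W_3)$. Take $\bar s=r\lfloor s_t/r\rfloor$.

The cutoff in (7) equals one wherever $\phi_t\ne0$. Both it and $\phi_t$ vanish at $x^j$ for $j\ge3$. It therefore suffices to find $\mu_0+\mu_1g$ that takes the value $v_j=\phi_t(x^j)$ at $x^j$ for $j=1,2$.

If $x^2$ is absent or $v_1=v_2$, take $\mu_1=0$. Otherwise, note that $v\mapsto\kappa(v/(4r))$ is monotone and has slope $1/(4r)$ on $[-3,3]$. By (6), some $g$ in (7) satisfies
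$$|g(x^1)-g(x^2)|\ge\frac cr\max\{|v_1-v_2|,\ |s^1-s^2|\}.$$
Take $\mu_1=(v_1-v_2)/(g(x^1)-g(x^2))$. Since $|v_1-v_2|\le2$ and $d_2\le3+|s^1-s^2|$, we get $|\mu_1|\le Cr\sqrt{W_2}$.

In either case $|\mu_0|\le1+4|\mu_1|$. The feature coefficients are $\mu_0/r^2$ and $\mu_1/r^2$, so their squared norm is at most $Cr^{-2}(r^{-2}+W_2)$. The claim follows from $W_3\le W_2$. ∎

**Lemma 5.** Let $B=c_1\gamma^2R^4$, where $c_1$ is a small absolute constant, and let $\hat x$ be the learner's output. Then
$$\mathbb P(\hat x\notin\mathcal U_t,\ \Lambda_t\le B)\le0.1,$$
where the probability includes the keys and the Gaussian coefficients.

*Proof.* Fix the learner's random seed.

**Two experiments.** In experiment $j\in\{0,1\}$, a sample of class $k$ at $x$ has value $F^{<t}(x)+j\phi_t(x)+\xi_k(x)$. Both experiments stop at the first of these events:

1. The learner outputs a point.
2. It proposes a sample that would raise the total weight above $B$. That sample is not drawn.
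3. The type just drawn gives its class a third sample with $|s-s_t|<6$. Its value is not revealed.

Let $E$ be the event that some proposed query or output lies outside $\mathcal U_t$. By Lemma 3(c), the real run and experiment 1 can be coupled to agree until the first such proposal or until the experiment stops. Hence
$$\mathbb P(\hat x\notin\mathcal U_t,\Lambda_t\le B)\le\mathbb P_1(E)+\mathbb P_1(\text{rule 3 applies}).\tag{9}$$
In experiment 0, the proposals are independent of $u_t,\dots,u_n$. Hoeffding's inequality gives
$$\mathbb P_0(E)\le(N+1)\,n\,e^{-m/128}\le0.01.\tag{10}$$

**Counting coincidences.** Now fix the keys. Let $S_j$ be the sum, over all sets of $j$ drawn samples from a common class, of the product of their weights. Then $S_1\le B$.

The weight $W$ of a sample is determined before its class is drawn. The conditional expected increase of $S_{j+1}$ at that draw is thus at most $2R^{-6}W$ times the current value of $S_j$. Summing over draws gives $\mathbb ES_{j+1}\le2BR^{-6}\,\mathbb ES_j$. Therefore
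$$\mathbb E_1S_2\le2B^2R^{-6},\qquad\mathbb E_1S_3\le4B^3R^{-12}.\tag{11}$$
Rule 3 forces $S_3\ge7^{-6}$. Its probability is at most $0.01$ for small $c_1$.

**Relative entropy.** Consider the revealed samples of one class in time order. Let $\mathbf a_i$ be $\gamma$ times the vector of feature values at the $i$th point. Let $\mathbf a_i^\perp$ be its component orthogonal to the earlier vectors.

By rule 3, Lemma 4 applies to these points. It gives a vector $\nu$ such that $\langle\mathbf a_i,\nu\rangle$ equals $\phi_t$ at the $i$th point for every $i$, and
$$\|\nu\|^2\le C\gamma^{-2}\big(R^{-4}W_1+R^{-2}W_1W_2+W_1W_2W_3\big).$$

Given the past and the drawn type, the $i$th value is Gaussian with variance $\|\mathbf a_i^\perp\|^2$ in both experiments. Adaptivity does not affect this, because queries are functions of past observations. The two means differ by $\langle\mathbf a_i^\perp,\nu\rangle$, a quantity that does not depend on the choice of interpolant $\nu$. The conditional relative entropy is
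$$\frac{\langle\mathbf a_i^\perp,\nu\rangle^2}{2\|\mathbf a_i^\perp\|^2},$$
or zero if $\mathbf a_i^\perp=0$. By Bessel's inequality, these terms sum to at most $\|\nu\|^2/2$.

Type labels have the same conditional law in both experiments. Summing over classes, the chain rule and (11) give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\gamma^{-2}\,\mathbb E_1\Big[\frac{S_1}{R^4}+\frac{S_2}{R^2}+S_3\Big]\le C\gamma^{-2}\Big(\frac B{R^4}+\frac{B^2}{R^8}+\frac{B^3}{R^{12}}\Big)\le Cc_1.$$
Apply Pinsker's inequality and average over the keys. For small $c_1$, this gives $\mathbb P_1(E)\le\mathbb P_0(E)+0.05$. Together with (9) and (10), this proves the lemma. ∎

### C.4 Summing over links

Suppose the learner succeeds with probability at least $2/3$ on every valid instance. Our random instance satisfies (8) with probability at least $0.99$. So, with probability at least $0.6$, the output has $b_n(\hat x)>\frac14$ and lies outside every $\mathcal U_t$.

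Lemma 5 then gives $\mathbb P(\Lambda_t>B)\ge\frac12$ for every leaf $t$. The points $s_t$ are at least one apart, so each sample has total weight at most $C$ over all leaves. Consequently
$$CN\ \ge\sum_{t\text{ a leaf}}\mathbb E\Lambda_t\ \ge\ 2^{H-1}B\ \ge\ \frac{c\,TR^4}{m^{14}}.$$
Since $R^4\ge\min\{K^{2/3},M^2\}/16$, Theorem 2 follows. ∎
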